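\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{Nonsingularity of random Kansa matrices for the Poisson equation:
a short real-variable proof for MultiQuadrics and Inverse MultiQuadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cavoretto, De Rossi, Dell'Accio, Sommariva and Vianello proved that
MultiQuadric and Inverse MultiQuadric Kansa matrices for the Poisson
equation with Dirichlet conditions are almost surely nonsingular, when the
boundary points are fixed and distinct and the interior points are
independent samples from a probability density. We give a short proof that
uses neither complex singularities nor induction. It holds in every
dimension, and for any joint density of the interior points.
\end{abstract}

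\vskip0.5cm
\noindent
{\small{\bf 2020 AMS subject classification:} 65D12, 65N35.}
\vskip1cm

\section{Introduction}

Kansa's method \cite{K90} approximates the solution of a boundary value
problem by Radial Basis Functions (RBF) centered at the collocation points.
The resulting matrix is unsymmetric, and Hon and Schaback \cite{HS01} found
configurations for which it is singular. It is therefore natural to ask
whether such configurations have probability zero under random sampling.

For the Poisson equation with Dirichlet conditions, a positive answer was
given in \cite{DASV24} for Thin-Plate Splines on planar domains with
analytic boundary, and then in \cite{CDDSV25} for MultiQuadrics (MQ) and
Inverse MultiQuadrics (IMQ) on general domains. The proof in \cite{CDDSV25}
is by induction on the number of interior points. It expands the
determinant as a quadratic in the Laplacian of one basis function,
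continues it along a complex line, and compares the branch points of its
terms. Sommariva and Vianello \cite{SV24} later found a much shorter
induction, in which the last point is sent to infinity. It applies to a
class of RBF that vanish at infinity, which includes IMQ but not MQ.
For MQ with random fictitious centers, Mohammadi, Sommariva and Vianello
\cite{MSV25} obtained unisolvence for more general problems, again through
complex singularities. Their result does not cover centers that coincide
with the collocation points.

In this note we reprove the theorem of \cite{CDDSV25} by real limits only.
We borrow two ideas: looking at infinity, from \cite{SV24}, and viewing the
determinant as an analytic function of all the random points at once, from
\cite{MSV25}. For IMQ these already suffice. What we add is a way to handle
the growth of MQ, which is offset by the decay of its Laplacian. When the
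interior points are translated \emph{together} to infinity, the whole
effect of the boundary points is to subtract one constant from every entry
of the interior block. It then remains to compute one explicit determinant
or, for a single interior point, to bound that constant.

\section{Almost sure unisolvence by translation to infinity}

Let $\Omega\subset\mathbb{R}^d$, $d\geq 1$, be a bounded domain, and
consider the problem
\begin{equation}\label{poisson}
\Delta u=f\ \mbox{ in }\Omega\;,\qquad u=g\ \mbox{ on }\partial\Omega\;.
\end{equation}
Fix a shape parameter $\varepsilon>0$, and let $\phi$ be one of the radial
functions
$$
\phi(r)=(1+\varepsilon^2r^2)^{1/2}\quad\mbox{(MQ)}\;,\qquad
\phi(r)=(1+\varepsilon^2r^2)^{-1/2}\quad\mbox{(IMQ)}\;.
$$
The Laplacian of $P\mapsto\phi(\|P-A\|)$ is $\ell(\|P-A\|)$, where
$\|\cdot\|$ is the Euclidean norm and $\ell(r)=\phi''(r)+(d-1)\phi'(r)/r$.
Explicitly,
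$$
\ell(r)=\varepsilon^2\,
\frac{d+(d-1)\varepsilon^2r^2}{(1+\varepsilon^2r^2)^{3/2}}
\quad\mbox{(MQ)}\;,\qquad
\ell(r)=-\varepsilon^2\,
\frac{d+(d-3)\varepsilon^2r^2}{(1+\varepsilon^2r^2)^{5/2}}
\quad\mbox{(IMQ)}\;.
$$
In both cases $c=\ell(0)=\pm d\varepsilon^2$ is nonzero, and $\ell(r)\to0$
as $r\to\infty$. Moreover, for MQ we have $r\ell(r)\to(d-1)\varepsilon$ and
$\phi(r)/r\to\varepsilon$, while for IMQ we have $\phi(r)\to0$. Hence, as
$r,\rho\to\infty$ with $\rho/r\to1$,
\begin{equation}\label{product}
\ell(r)\,\phi(\rho)\longrightarrow\kappa=
\left\{
\begin{array}{ll}
(d-1)\varepsilon^2 & \mbox{for MQ}\;,\\
0 & \mbox{for IMQ}\;.
\end{array}
\right.
\end{equation}

Given points $P_1,\dots,P_n\in\Omega$ and $Q_1,\dots,Q_m\in\partial\Omega$,
Kansa's method imposes (\ref{poisson}) at these points on a linear
combination of the $n+m$ RBF centered at them. The matrix of this linear
system is
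\begin{equation}\label{kansa}
K_n=\begin{pmatrix}\Delta\Phi & \Delta\Psi\\[1mm] \Phi & \Psi\end{pmatrix}
=\begin{pmatrix}
\big(\ell(\|P_i-P_j\|)\big) & \big(\ell(\|P_i-Q_k\|)\big)\\[1mm]
\big(\phi(\|Q_h-P_j\|)\big) & \big(\phi(\|Q_h-Q_k\|)\big)
\end{pmatrix},
\end{equation}
with $1\leq i,j\leq n$ and $1\leq h,k\leq m$.

\begin{theorem}
Let $m\geq1$ and $n\geq0$, and let $Q_1,\dots,Q_m$ be fixed distinct points
of $\partial\Omega$. Let $P_1,\dots,P_n$ be random points of $\Omega$ that
are independent and identically distributed with any density
$\sigma\in L^1_+(\Omega)$ or, more generally, that have a joint density
with respect to Lebesgue measure on $\Omega^n$. Then the MQ or IMQ Kansa
matrix $K_n$ is almost surely nonsingular.
\end{theorem}

The proof relies on two classical facts, both of which are also used in
\cite{CDDSV25}. We write $\one$ for the column vector of ones of the
appropriate length.

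\begin{itemize}
\item[(a)] The zero set of a real analytic function on $\mathbb{R}^N$ that
is not identically zero has Lebesgue measure zero \cite{M20}.
\item[(b)] For distinct points $Q_1,\dots,Q_m$, the MQ or IMQ interpolation
matrix $\Psi$ is nonsingular. For MQ it is also conditionally negative
definite; in particular, $y^T\Psi y\leq0$ whenever $\one^Ty=0$. See
Micchelli \cite{M86}, or the monographs \cite{F07,W05}.
\end{itemize}

\vskip0.2cm
\noindent
{\bf Proof of Theorem 1.}
Since $K_0=\Psi$, by (b) we may assume $n\geq1$. Formula (\ref{kansa})
defines $K_n$ for all $P_1,\dots,P_n\in\mathbb{R}^d$, whether or not they
lie in $\Omega$, and $\det K_n$ is a real analytic function of
$(P_1,\dots,P_n)\in\mathbb{R}^{nd}$. As the random points have a joint
density, by (a) it is enough to show that this function is not identically
zero. Suppose that it is.

Taking the Schur complement of $\Psi$, we get
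$\det(\Delta\Phi-\Delta\Psi\,\Psi^{-1}\Phi)=0$ for all $P_1,\dots,P_n$. Fix
a unit vector $v$, replace every $P_i$ by $P_i+tv$, and let $t\to\infty$.
The block $\Delta\Phi$ does not change, while by (\ref{product}) the
$(i,j)$ entry of $\Delta\Psi\,\Psi^{-1}\Phi$,
$$
\sum_{h,k=1}^m(\Psi^{-1})_{hk}\;\ell(\|P_i+tv-Q_h\|)\;\phi(\|P_j+tv-Q_k\|)\;,
$$
tends to the constant $\gamma=\kappa\,\one^T\Psi^{-1}\one$. Therefore
\begin{equation}\label{limit}
\det\big(\Delta\Phi-\gamma\,\one\one^T\big)=0
\qquad\mbox{for all }P_1,\dots,P_n\in\mathbb{R}^d\;.
\end{equation}

If $n=1$, then (\ref{limit}) says that $\gamma=c$. This is false for IMQ,
where $\gamma=0$. For MQ, put $x=\Psi^{-1}\one$ and $\tau=\one^Tx$, and let
$e_1$ be the first coordinate vector. The entries of $y=x-\tau e_1$ sum to
zero and $\Psi_{11}=1$, so (b) gives
$$
0\geq y^T\Psi y=\tau-2\tau+\tau^2=\tau(\tau-1)\;.
$$
Thus $\tau\leq1$, and
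$\gamma=\kappa\tau\leq(d-1)\varepsilon^2<d\varepsilon^2=c$, a contradiction.

If $n\geq2$, let $a$ be any number strictly between $0$ and $c$. By
continuity, $a=\ell(r)$ for some $r>0$. Take $P_1=0$, $P_2=rv$ and
$P_j=jRv$ for $j\geq3$, and let $R\to\infty$. Then $\Delta\Phi$ tends to
the invertible block diagonal matrix
$$
B=\begin{pmatrix}c&a\\ a&c\end{pmatrix}\oplus cI_{n-2}\;,
$$
and (\ref{limit}), with the determinant formula for a rank-one update,
yields
$$
0=\frac{\det(B-\gamma\,\one\one^T)}{\det B}
=1-\gamma\,\one^TB^{-1}\one
=1-\gamma\left(\frac{2}{c+a}+\frac{n-2}{c}\right).
$$
This can hold for at most one value of $a$, whereas $a$ ranges over an
interval. The contradiction completes the proof.
\hspace{0.2cm}$\square$

\vskip0.3cm
We close by explaining why two points are kept at a finite distance.
Separating all of them would give the limit
$\det(cI_n-\gamma\,\one\one^T)=c^{n-1}(c-n\gamma)$. This is nonzero for
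IMQ, where $\gamma=0$ and one recovers in essence the argument of
\cite{SV24}. For MQ it can vanish: if $d=2$, $m=1$ and $n=2$, then
$c=2\varepsilon^2$ and $\gamma=\varepsilon^2$. The free parameter $a$
removes this exceptional case.

\end{document}
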